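# Sharp Thresholds for Spurious Finite Element Solutions of an Optimal Control Problem of Bilinear Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the error estimates of Yang, Chang and Liu for a bilinear elliptic control problem can be made uniform in the regularization parameter $\alpha$. Piecewise linear states and nonnegative piecewise constant controls are taken on nested uniform meshes of sizes $h$ and $h_U$. For a class of smooth data on the unit square, whose optimal control is zero for every $\alpha$, we determine the thresholds up to constant factors. If $h_U\ge Ch^2$ or $\alpha\ge Ch^9$, the discrete optimal control is exact. If $h_U\le ch^2$ and $\alpha\le ch^9$, every global discrete solution has control error at least $ch^{-4}$, an $H^1$ state error of exact order $h^{1/2}$, and a cost error of exact order $h$. For an example on the unit cube, the $L^2$ state error is $O(h^2)$ uniformly in $\alpha$ when $h_U=h$. It is at least $c|\ln h|^{-5}$ when $h_U$ and $\alpha$ lie below the same thresholds by logarithmic factors.

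*Mathematics subject classification:* 49J20, 49M25, 65N30.

*Key words:* Bilinear control, finite element approximation, lower bounds, discrete maximum principle.

## 1. Introduction

Yang, Chang and Liu [11] studied the estimation of a coefficient $u\ge0$ in $-\operatorname{div}(A\nabla y)+uy=f$ by regularized least squares, with separate meshes for the state and the control. Using local convexity of the cost, they bounded the control error by $C(h^2+h_U)$. Under an assumption on the free boundary, they obtained the order $h^2+h_U^2$ for the state and for a post-processing in the manner of Meyer and Rösch [9]. The first bound is balanced by $h_U\sim h^2$, and none of the bounds suggests that refining the control mesh can do harm.

These estimates are for a fixed regularization parameter $\alpha$, as are the later ones for box-constrained bilinear problems; see, e.g., [8, 10]. In parameter estimation, however, $\alpha$ is small. Jin, Lu, Quan and Zhou [7] gave upper bounds that are explicit in $\alpha$, using an $H^1$ penalty, two-sided constraints and a single mesh.

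In this paper we show that the two-mesh estimates cannot be made uniform in $\alpha$, even for fixed analytic data for which the optimality system has only the solution $u=0$. For our planar examples we locate the failure: it occurs when both $h_U\lesssim h^2$ and $\alpha\lesssim h^9$, and only then (Theorems 4.1 and 5.1). The state error in $H^1$ then has exact order $h^{1/2}$. In a three-dimensional example, refining the control mesh destroys every algebraic rate uniform in $\alpha$ (Theorems 6.1 and 6.2). All results concern global discrete minimizers on uniform meshes. They do not contradict estimates for fixed $\alpha$.

The mechanism is as follows. A large coefficient concentrated inside an element forces the discrete state to vanish there, and so fixes the ratio of two nodal values. A chain of such elements couples distant points. It can then raise the state in one place by lowering it in another, which the maximum principle forbids in the continuous problem when $f\ge0$.

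That a large reaction coefficient can violate the discrete maximum principle is classical; see [2]. The closest phenomenon known to us is the appearance of artificial patterns in topology optimization when the design mesh is finer than the analysis mesh, studied numerically in [4]. Our chains also resemble the thin fibres that create nonlocal effects in homogenization [3]. Exact expansions of the cost were used to certify global minima in [1]. We know of no earlier result giving either threshold.

Sections 2 and 3 introduce the examples and their discretization. Section 4 contains the planar upper bounds and Section 5 the matching lower bounds. Section 6 treats three dimensions.

## 2. Optimal Control Problem

Let $\Omega=(0,1)^n$ with $n=2$ or $3$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and put $a(y,\psi)=(\nabla y,\nabla\psi)$ and $K=\{v\in L^2(\Omega):v\ge0\}$. The problem OCP of [11], with $A=I$, is
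$$\min_{v\in K}J(v),\qquad J(v)=\tfrac12\|y(v)-y_d\|^2+\tfrac\alpha2\|v\|^2,$$
where $\alpha>0$ and $y(v)\in H^1_0(\Omega)$ solves $-\Delta y(v)+vy(v)=f$. Its optimality system, with $y,p\in H^1_0(\Omega)$, reads
$$-\Delta y+uy=f,\qquad-\Delta p+up=y-y_d,\qquad u=\max\{0,yp/\alpha\}.\tag{2.1}$$

We choose $y,\rho\in C^\infty(\bar\Omega)$ with
$$y|_{\partial\Omega}=0,\qquad\rho\ge0,\qquad\sum_i\|\partial_i^2\rho\|_{L^\infty}\le\tfrac1{10},\tag{2.2}$$
and define data independent of $\alpha$ by
$$p=-\rho y,\qquad f=-\Delta y,\qquad y_d=y+\Delta p.\tag{2.3}$$
Thus $y_d$ is the state of the coefficient zero plus a smooth measurement error. We assume (2.2) and (2.3) throughout.

**Lemma 2.1.** *For every $\alpha>0$, $u=0$ is the unique solution of OCP. If $f>0$ in $\Omega$, then $(y,p,0)$ is also the only solution of (2.1).*

*Proof.* Let $z=y(v)$ and $e=y-z$, so that $a(e,\psi)=(vz,\psi)$. Then
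$$-(y-y_d,e)=a(e,\rho e)+a(e,\rho z)=\int_\Omega\Big(\rho|\nabla e|^2-\tfrac12e^2\Delta\rho+\rho vz^2\Big).$$
Hence $J(v)-J(0)=\frac12\|e\|^2-(y-y_d,e)+\frac\alpha2\|v\|^2\ge\frac\alpha2\|v\|^2$.

Now let $f>0$ and let $(z,q,v)$ solve (2.1). Then $y>0$, $z\ge0$ and $vq\ge0$. Therefore $(z-y_d,e)=(vq,y)\ge0$, while $(y-y_d,e)=(vz,p)\le0$. Subtraction gives $e=0$, and so $v=0$. □

## 3. Finite Element Approximation

Let $h$ and $h_U$ be negative powers of $2$. Divide $\Omega$ into cubes of side $h$, and each cube into the $n!$ standard simplices sharing its diagonal of direction $(1,\dots,1)$. This is the state mesh. The control mesh is built in the same way from $h_U$, so one mesh refines the other.

Let $V^h\subset H_0^1(\Omega)$ be the piecewise linear space, with hat functions $\varphi_j$ and nodal interpolation $I_h$. Let $K^h\subset K$ consist of the functions that are piecewise constant on the control mesh. For $v\in K$, define $y_h(v)\in V^h$ by
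$$a(y_h(v),\psi)+(vy_h(v),\psi)=(f,\psi)\qquad\forall\psi\in V^h,\tag{3.1}$$
and define $J_h$ as $J$, with $y_h(v)$ in place of $y(v)$. We denote by $u_h$ any **global** minimizer of $J_h$ over $K^h$, and by $y_h,p_h$ its discrete state and co-state.

The positive constants $c,C$ depend only on $y$ and $\rho$. We always take $h\le h_0(y,\rho)$.

On these meshes, for $\psi,\psi'\in V^h$,
$$a(\psi,\psi')=h^{n-2}\sum_{i\sim j}(\psi_i-\psi_j)(\psi'_i-\psi'_j)=-h^n\sum_j(\Delta_h\psi)_j\psi'_j .$$
Here $i\sim j$ runs over the axis-parallel edges and $\Delta_h$ is the $(2n+1)$-point Laplacian. Also $\|\psi\|^2\le h^n\sum_j\psi_j^2\le5\|\psi\|^2$.

Put $Y=y_h(0)$, and define $P\in V^h$ by $a(P,\psi)=(Y-y_d,\psi)$. Each $\varphi_j$ is symmetric about its node. Taylor expansion and the maximum principle for $\Delta_h$ therefore give
$$\max_j\big(|\Delta_h(Y-y)|_j+|\Delta_h(P-p)|_j\big)+\|Y-y\|_{L^\infty}+\|P-p\|_{L^\infty}\le Ch^2.\tag{3.2}$$
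In particular, $|J_h(0)-J(0)|\le Ch^2$ and $\|\nabla(Y-y)\|_{L^\infty}\le Ch$.

Given $v\in K$, we write from now on
$$z=y_h(v),\qquad e=Y-z,\qquad E=a(e,e),\qquad m_\tau=\max_\tau|z|,$$
where $\tau$ is a state element. Since $a(e,\psi)=(vz,\psi)$ on $V^h$, we have
$$E+(vz,z)=(f,e),\qquad\text{so that }E\le C,\tag{3.3}$$
$$J_h(v)-J_h(0)=\tfrac12\|e\|^2-a(P,e)+\tfrac\alpha2\|v\|^2\ge-C\|e\|.\tag{3.4}$$

For a nodal function $\theta$, define
$$G(\theta)=(vz,I_h(\theta z))=a(e,I_h(\theta z))=\sum_j\theta_jz_j\mu_j,$$
where $\mu_j=a(e,\varphi_j)$ at interior nodes and $\mu_j=0$ on the boundary. This is the discrete form of $\int\theta vz^2$, but it can be negative for $\theta\ge0$.

Summation by parts and (2.2) give, with $\rho_0=\min\rho$,
$$a(e,I_h(\rho e))=h^{n-2}\sum_{i\sim j}\frac{\rho_i+\rho_j}2(e_i-e_j)^2-\frac{h^n}2\sum_j(\Delta_h\rho)_je_j^2\ge\rho_0E-\tfrac14\|e\|^2.\tag{3.5}$$
Finally, for $v\in K^h$,
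$$m_\tau^2\int_\tau v\le C(1+h/h_U)^2\int_\tau vz^2.\tag{3.6}$$
Indeed, $z$ is affine on $\tau$, so $m_\tau$ is at most $Ch/h_U$ times its root mean square on any control element contained in $\tau$. If $h_U\ge h$, then $v$ is constant on $\tau$.

## 4. Error Estimates Uniform in the Regularization Parameter

For the planar examples we assume
$$n=2,\qquad y=\sin\pi x_1\sin\pi x_2,\qquad\rho_0>0.\tag{4.1}$$
Then $f>0$, and strict complementarity $yp<0$ holds in $\Omega$.

**Theorem 4.1.** *Assume (4.1). For all $\alpha>0$ and all $h_U$:*

*(a) $\|\nabla(y-y_h)\|\le Ch^{1/2}$ and $|J(u)-J_h(u_h)|\le Ch$.*

*(b) Either $u_h=0$ or $\|u_h\|\ge ch^{-4}$.*

*(c) There is $C_1$ such that, if $h_U\ge C_1h^2$ or $\alpha\ge C_1h^9$, then $u_h=0$ and $\|y-y_h\|_{L^\infty}+\|p-p_h\|_{L^\infty}\le Ch^2$.*

The proof rests on four lemmas, which hold under (4.1) for all $v\in K$.

### 4.1. A lower bound for the discrete cost

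**Lemma 4.1.** *There is a nodal function $\rho^h\ge\rho_0/2$, Lipschitz with a constant $L$ independent of $h$, such that*
$$J_h(v)-J_h(0)\ge\tfrac{\rho_0}2E+\tfrac\alpha2\|v\|^2+G(\rho^h).\tag{4.2}$$

*Proof.* Put $t_i=x_i(1-x_i)$. The function $-(t_2^{1/2})''=\frac14t_2^{-3/2}$ is convex. Hence, at interior nodes,
$$-\Delta_h(t_1t_2^{1/2})\ge2t_2^{1/2}+\tfrac14t_1t_2^{-3/2}\ge ct_1^{1/4}\ge ch^{1/4}.$$
By (3.2) and comparison, the nodal errors satisfy
$$|Y-y|+|P-p|\le Ch^{7/4}t_1t_2^{1/2}\le Ch^{5/4}y.\tag{4.3}$$

Set $\rho^h=-P/Y$ at interior nodes and $\rho^h=\rho$ at boundary nodes. Then $|\rho^h-\rho|\le Ch^{5/4}$, which gives the lower bound and the Lipschitz bound. Moreover,
$$-a(P,e)=a(e,I_h(\rho^he))+G(\rho^h).$$
The inverse inequality gives $|a(e,I_h((\rho^h-\rho)e))|\le Ch^{1/4}E$. Now (4.2) follows from (3.4) and (3.5). □

If $\theta\ge\rho_0/2$ has oscillation at most $2Lh$ on $\tau$, Young's inequality gives
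$$z\,I_h(\theta z)\ge\tfrac{\rho_0}4z^2-Ch^2m_\tau^2\quad\text{on }\tau.\tag{4.4}$$

Call a triangle *mixed* if $z$ takes both a positive and a negative value on it. A *cluster* is a connected component of the union of the closed mixed triangles. The *weight* of a cluster $\mathcal C$ is $\beta(\mathcal C)=\sum_{j\in\mathcal C}|z_j\mu_j|$.

**Lemma 4.2.** *We have*
$$\sum_{\tau\text{ mixed}}m_\tau^2+\sum_j\mu_j^2+\sum_{\mathcal C}\beta(\mathcal C)\le CE,\tag{4.5}$$
*and, for every nodal function $\theta\ge0$,*
$$G(\theta)\ge-\sum_{\mathcal C}\beta(\mathcal C)\operatorname{osc}_{\mathcal C}\theta.\tag{4.6}$$

*Proof.* Let $\ell(x)$ and $\kappa(x)$ be the smaller and the larger of the two numbers $\min(x_i,1-x_i)$. Thus $\ell$ is the distance to $\partial\Omega$, and
$$c\kappa\ell\le y\le C\kappa\ell,\qquad|\nabla Y|\le C(\kappa+h).\tag{4.7}$$
A mixed triangle $\tau$ has an interior vertex $j$ with $z_j<0$. There $e_j>Y_j\ge c\kappa_j\ell_j$ by (4.3). Since $z$ vanishes somewhere on $\tau$,
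$$m_\tau\le Ch|\nabla z|_\tau\le Ch\big(|\nabla e|_\tau+e_j/\ell_j\big).$$
Hardy's inequality gives $h^2\sum_j(e_j/\ell_j)^2\le C\|e/\ell\|^2\le CE$, the sum being over interior nodes. This bounds the first sum in (4.5). The second is at most $8E$, and the third follows by Cauchy–Schwarz.

If $\theta\ge0$ is constant on each cluster, then $zI_h(\theta z)\ge0$ on every triangle, so $G(\theta)\ge0$. Replacing a general $\theta\ge0$ on each cluster by its minimum there proves (4.6). □

### 4.2. Controls that compete with zero

**Lemma 4.3.** *If $J_h(v)\le J_h(0)$, then $E\le Ch$.*

*Proof.* Let $m\ge8$ be an integer, to be fixed at the end. The constants below do not depend on it. Put $r_k=2^{mk}h$. By (4.5), there is $k\in\{1,\dots,m\}$ such that the clusters with diameter in $(r_k,r_{k+1}]$ have total weight at most $CE/m$.

Put $r=r_k$ and $R=r_{k+1}/16$, and take $h$ so small that $R\le1$. Let $F$ be the union of the clusters of diameter greater than $16R$. We claim that
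$$\sum_{j\in F}z_j^2\le C(E/m+R).\tag{4.8}$$

We may assume $F\ne\emptyset$. Put
$$d=\operatorname{dist}(\cdot,F),\quad N=\{x\in\Omega:d(x)<3R\},\quad z^F=\sum_{j\in F}z_j\varphi_j,\quad z^\circ=z-z^F.$$
Then $z^\circ=0$ on $F$, and $\|\nabla z^F\|^2\le CE$ by (4.5). Since clusters are connected, a circle with centre $x$ and radius $s$ meets $F$ whenever $d(x)<s\le8R$. Functions in $V^h$ are extended by zero, and $\mathcal M$ denotes the Hardy–Littlewood maximal operator.

*First step: the gradient near $F$.* The function $\tilde e=Y-z^\circ=e+z^F$ equals $Y$ on $F$ and satisfies $\|\nabla\tilde e\|^2\le CE$. Let $x\in N$ with $\ell(x)\ge12R$. Then $Y\ge cy(x)$ on $B(x,6R)$. For $3R<s<6R$ the circle of radius $s$ meets $F$, so
$$y(x)\le C\int_{\partial B(x,s)}\big(|\tilde e|/R+|\nabla\tilde e|\big).$$
Average over $s$, divide by $\ell(x)$ and use (4.7). This gives
$$|\nabla Y(x)|\le C\mathcal M\big(|\tilde e|/\ell+|\nabla\tilde e|\big)(x).$$
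The set $\{\ell<12R\}$ has area at most $48R$. The maximal theorem and Hardy's inequality thus yield $\int_N|\nabla Y|^2\le C(E+R)$, and hence
$$\int_N|\nabla z^\circ|^2\le C(E+R).$$

*Second step: a Hardy inequality relative to $F$.* We use the pointwise method of Hajłasz [5]. Let $0<d=d(x)\le R$. For $d<s<2d$, the function $z^\circ$ has a zero on $\partial B(x,s)$. So for some such $s$ its mean on that circle is at most $d^{-1}\int_{B(x,2d)}|\nabla z^\circ|$ in modulus. This mean differs from $z^\circ(x)$ by at most $C\int_{B(x,2d)}|\nabla z^\circ(x')|\,|x-x'|^{-1}dx'$. Therefore
$$|z^\circ(x)|\le Cd(x)\,\mathcal M(1_N|\nabla z^\circ|)(x).$$
Apply the maximal theorem and the first step, pass to nodal values, and add $z^F$ using (4.5). We obtain
$$\sum_{d_j\le3R/4}\frac{h^2z_j^2}{\max(d_j,r)^2}\le C(E+R).\tag{4.9}$$

*Third step: a logarithmic cutoff.* Let $\eta$ equal $1$ for $d\le r$, equal $0$ for $d\ge R/2$, and be linear in $\ln d$ in between. Then $|\nabla\eta|\le C/(m\max(d,r))$. Testing (3.1) with $I_h(\eta^2z)$ gives
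$$\|\nabla I_h(\eta z)\|^2=\sum_{i\sim j}(\eta_i-\eta_j)^2z_iz_j+(f,I_h(\eta^2z))-G(\eta^2).$$
By (4.9), the first term on the right is at most $Cm^{-2}(E+R)$. The second is at most $CR(E+R)^{1/2}\le CR$.

The oscillation of $\eta^2$ is zero on the clusters in $F$ and at most $C/m$ on clusters of diameter at most $r$. The remaining clusters have total weight at most $CE/m$. So (4.6) gives $-G(\eta^2)\le CE/m$. Since $F$ consists of mixed triangles on which $I_h(\eta z)=z$, we have $\sum_{j\in F}z_j^2\le C\|\nabla I_h(\eta z)\|^2$. This proves (4.8).

*Conclusion.* On clusters outside $F$, the oscillation of $\rho^h$ is at most $16LR$. By (4.2), (4.5), (4.6) and (4.8),
$$\tfrac{\rho_0}2E\le-G(\rho^h)\le CRE+C(E/m+R)^{1/2}E^{1/2}.$$
Fix $m$ large and then take $h$ small. It follows that $E\le CR\le C2^{m(m+1)}h$. □

**Lemma 4.4.** *If $v\neq0$ and $J_h(v)\le J_h(0)$, then $\|v\|\ge ch^{-4}$.*

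*Proof.* For $\varepsilon>0$, call $\tau$ *heavy* if $\|v\|_{L^2(\tau)}>\varepsilon h^{-7/2}$. The number $n_*$ of heavy triangles is at most $\varepsilon^{-2}h^7\|v\|^2$.

Let $d_*(i,j)$ be the shortest-path distance along mesh edges, where edges of heavy triangles are given length zero. It is at least the Euclidean distance minus $Chn_*$. Define
$$\theta_i=\min_j\big(\rho^h_j+L\,d_*(i,j)\big).$$
Then $\theta\ge\rho_0/2$ and $0\le\rho^h-\theta\le Chn_*$. Moreover, $\theta$ is constant on heavy triangles and has oscillation at most $2Lh$ on every triangle. Lemma 4.2 gives $G(\rho^h-\theta)\ge-Chn_*E$.

The integrand $vzI_h(\theta z)$ of $G(\theta)$ can be negative only on a mixed triangle that is not heavy. By (4.4), it is then at least $-Ch^2m_\tau^2v$, and it is negative only where $|z|\le Chm_\tau$. That set has area at most $Ch^3$, because $|\nabla z|\ge cm_\tau/h$ on a mixed triangle. By Cauchy–Schwarz, the triangle contributes at least
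$$-Ch^2m_\tau^2\,h^{3/2}\,\varepsilon h^{-7/2}=-C\varepsilon m_\tau^2 .$$
Thus $G(\theta)\ge-C\varepsilon E$, and (4.2) gives
$$\tfrac{\rho_0}2E+\tfrac\alpha2\|v\|^2\le C\big(\varepsilon+\varepsilon^{-2}h^8\|v\|^2\big)E.$$
Fix $\varepsilon$ with $C\varepsilon\le\rho_0/4$. Since $v\ne0$, we must have $C\varepsilon^{-2}h^8\|v\|^2>\rho_0/4$. □

**Proof of Theorem 4.1.** Take $v=u_h$. By Lemmas 4.1–4.3,
$$J_h(0)-J_h(u_h)+\tfrac\alpha2\|u_h\|^2\le CE\le Ch.\tag{4.10}$$
Together with (3.2), this proves (a). Part (b) is Lemma 4.4.

If $u_h\ne0$, then (b) and (4.10) force $\alpha\le Ch^9$. If $h_U\ge C_1h^2$ with $C_1$ large, then (4.4) and (3.6) give $G(\rho^h)\ge0$, so $u_h=0$ by (4.2). The error bounds in (c) are then those of (3.2). □

## 5. Lower Bounds in Two Dimensions

Let $g(s)=\pi\sin\pi s$ and $q(s)=\rho(s,0)g(s)$. These are the inward normal derivatives of $y$ and $-p$ on the bottom side. We assume that they are far from parallel in $L^2(0,1)$:
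$$\gamma:=\frac{(g,q)}{\|g\|\,\|q\|}<\frac1{15}.\tag{5.1}$$
An example is $\rho=\varepsilon e^{-50x_1}$ with $0<\varepsilon\le4\cdot10^{-5}$. It satisfies (2.2), and $\gamma<0.05$ follows from
$$\int_0^1e^{-\lambda s}\sin^2\pi s\,ds=\frac{2\pi^2(1-e^{-\lambda})}{\lambda(\lambda^2+4\pi^2)}.$$

**Theorem 5.1.** *Assume (4.1) and (5.1). There is $c_1>0$ such that, if $h_U\le c_1h^2$ and $0<\alpha\le c_1h^9$, every global discrete solution satisfies*
$$ch\le J(u)-J_h(u_h)\le Ch,\qquad ch^{1/2}\le\|\nabla(y-y_h)\|\le Ch^{1/2},$$
$$\|y-y_h\|\ge ch,\qquad\|u-u_h\|\ge ch^{-4}.$$

### 5.1. Reduction to a line of nodes

This subsection applies to $n=2,3$. Fix an interior line of nodes with first coordinates $ih$, $1\le i<1/h$. A bar denotes the vector of values on this line, and $\langle\cdot,\cdot\rangle$, $|\cdot|$ are Euclidean. Define the symmetric matrix $S$ by
$$\langle S\zeta,\zeta\rangle=h^{2-n}\min\{a(\psi,\psi):\psi\in V^h,\ \bar\psi=\zeta\}.$$
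Then $\sum_i(\zeta_{i+1}-\zeta_i)^2\le\langle S\zeta,\zeta\rangle\le12|\zeta|^2$.

Suppose that the reaction term in (3.1) has the form $h^{n-2}\langle M\bar z,\bar\psi\rangle$, with $M$ symmetric and positive semidefinite. Then $e$ is discrete harmonic off the line, and $S\bar e=M\bar z$. With $Q=-P$, we get
$$\bar z=(S+M)^{-1}S\bar Y,\qquad-a(P,e)=h^{n-2}\big(\langle S\bar Y,\bar Q\rangle-\langle\bar z,S\bar Q\rangle\big).\tag{5.2}$$

Let $w$ be a vector with alternating signs and $c\le|w_i|\le C$. Put
$$D(\zeta)=\sum_i\Big(\frac{\zeta_{i+1}}{w_{i+1}}-\frac{\zeta_i}{w_i}\Big)^2.$$

**Lemma 5.1.** *Let $0<\varepsilon\le1$. Assume that $\langle Mw,w\rangle\le\varepsilon^2|w|^2$ and that*
$$h^{-2}D(\zeta)\le\varepsilon^2\big(\langle M\zeta,\zeta\rangle+|\zeta|^2\big)\qquad\forall\zeta.$$
*Then, for every vector $b$, we have $|(S+M)^{-1}b|\le C|b|$ and*
$$\Big|(S+M)^{-1}b-\frac{\langle b,w\rangle}{\langle Sw,w\rangle}\,w\Big|\le C\varepsilon|b|.$$

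*Proof.* Since $w$ alternates in sign, the linear forms $\zeta_{i+1}-\zeta_i$ and $\zeta_{i+1}/w_{i+1}-\zeta_i/w_i$ are uniformly independent. Thus
$$|\zeta|^2\le C\big(\langle S\zeta,\zeta\rangle+D(\zeta)\big).$$
In particular, $\langle Sw,w\rangle\ge c|w|^2$, and $|\zeta|^2\le C\langle(S+M)\zeta,\zeta\rangle$ for small $h$.

For $\zeta=(S+M)^{-1}b$, it follows that $|\zeta|^2+\langle M\zeta,\zeta\rangle\le C|b|^2$. Let $t$ be the mean of the numbers $\zeta_i/w_i$. The discrete Poincaré inequality gives
$$|\zeta-tw|^2\le Ch^{-2}D(\zeta)\le C\varepsilon^2|b|^2.$$
Finally, $\langle b,w\rangle=\langle S\zeta,w\rangle+\langle M\zeta,w\rangle=t\langle Sw,w\rangle+O(\varepsilon|b||w|)$, which determines $t$ to the required accuracy. □

### 5.2. Proof of Theorem 5.1

We use the line $x_2=h$.

*First step: the choice of $w$.* For small $\nu>0$, let
$$\omega=g/\|g\|+q/\|q\|+\nu,\qquad w_i=\begin{cases}\omega(ih),&i\text{ odd},\\-\nu\,\omega(ih),&i\text{ even}.\end{cases}$$
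Extending $w$ by zero off the line shows that
$$\langle Sw,w\rangle\le4\sum w_i^2-2\sum w_iw_{i+1}=h^{-1}\big(2(1+\nu+\nu^2)\|\omega\|^2+o(1)\big).$$

The vertical edges below the line contribute exactly $|\zeta|^2$ to $\langle S\zeta,\zeta\rangle$, so $0\le S-I\le12I$. For $\bar g=(g(ih))_i$, the extension $g(x_1)(1-x_2)/(1-h)$ above the line gives $\langle(S-I)\bar g,\bar g\rangle\le C$. Hence $|(S-I)\bar g|\le C$, and likewise for $\bar q$.

By (3.2), the entries of $\bar Y-h\bar g$ and $\bar Q-h\bar q$ are $O(h^2)$. Consequently,
$$|S\bar Y-h\bar g|+|S\bar Q-h\bar q|\le Ch.$$
Taking Riemann sums, we find
$$\langle S\bar Y,\bar Q\rangle-\frac{\langle S\bar Y,w\rangle\langle S\bar Q,w\rangle}{\langle Sw,w\rangle}\le h\left[(g,q)-\frac{(1-\nu)^2(g,\omega)(q,\omega)}{8(1+\nu+\nu^2)\|\omega\|^2}\right]+o(h).\tag{5.3}$$
At $\nu=0$ the bracket equals $\|g\|\|q\|(15\gamma-1)/16<0$. We fix $\nu>0$ so that it remains negative.

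*Second step: the control.* For $1\le i\le1/h-2$, let $\tau_i$ be the triangle below the edge joining nodes $i$ and $i+1$ of the line. Its third vertex lies on $\partial\Omega$. The function $W=w_i\varphi_i+w_{i+1}\varphi_{i+1}$ vanishes on a segment from that vertex to the opposite edge. On the middle third of this segment, all barycentric coordinates are at least $c$.

Let $0<\delta\le1$ and $h_U\le\delta h^2$. Let $U_i$ be the union of the control elements that meet the $\delta h^2$-neighbourhood of this middle third. Then $U_i\subset\tau_i$ and $|U_i|\ge c\delta h^3$. On $U_i$ we have $|W|\le C\delta h$ and $\varphi_{i+1}\ge c$. Define
$$v=\sum_i\frac{1_{U_i}}{\delta h^2|U_i|}\in K^h,\qquad\text{so that }\|v\|^2\le C\delta^{-3}h^{-8}.\tag{5.4}$$

The reaction term now depends only on the values on the line. Its matrix satisfies $\langle Mw,w\rangle\le C\delta|w|^2$. If $\bar\psi=\zeta$, then on $\tau_i$
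$$\psi=\frac{\zeta_i}{w_i}W+w_{i+1}\Big(\frac{\zeta_{i+1}}{w_{i+1}}-\frac{\zeta_i}{w_i}\Big)\varphi_{i+1}.$$
Solve for the parenthesis, square, and integrate against $v$. This gives
$$\delta^{-1}h^{-2}D(\zeta)\le C\big(\langle M\zeta,\zeta\rangle+\delta|\zeta|^2\big).$$
So Lemma 5.1 applies with $\varepsilon=C\delta^{1/2}$ when $\delta$ is small.

*Third step: the cost.* Since $|\bar Y|+|\bar Q|\le Ch^{1/2}$, relations (5.2) and (5.3) give
$$-a(P,e)\le(-c+C\delta^{1/2})h.$$
Fix $\delta$ so that the coefficient is negative.

We also have $|\bar e|\le Ch^{1/2}$. Expand $e$ in discrete sines in $x_1$. Each mode decreases in modulus above the line, so every row of nodal values has norm at most $|\bar e|$. Hence $\|e\|^2\le Ch^2$. By (3.4) and (5.4), for $c_1$ small,
$$J_h(u_h)-J_h(0)\le J_h(v)-J_h(0)\le-ch+Ch^2+C\alpha h^{-8}\le-\tfrac c2h.$$

Now let $e$ and $E$ belong to $u_h$. Then (3.4) gives $\|e\|\ge ch$, (4.10) gives $E\ge ch$, and $u_h\ne0$. The assertions follow from (3.2) and Theorem 4.1. □

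**Remark 5.1.** The function $e=y_h(u)-y_h$ is the one bounded in $H^1$ by $C(h^2+h_U^2)$ in [11, Theorem 5.2]. For our data it is zero above either threshold and of exact order $h^{1/2}$ below both.

The zero control always solves the discrete optimality system, since $YP\le0$. Below the thresholds it merely ceases to be the global minimizer. By Lemma 4.4, a fixed upper bound on the controls would prevent this.

The proofs also cover the variational discretization of Hinze [6], where $K^h=K$. In that case the only threshold is $\alpha\sim h^9$.

## 6. Loss of Algebraic Convergence in Three Dimensions

Let $\chi,\sigma\in C_c^\infty(0,1)$ be nonnegative and nonzero, with disjoint supports and $|(\sigma^2)''|\le1/10$. We take
$$n=3,\qquad y=(\chi(x_1)+x_3)\prod_{i=1}^3\sin\pi x_i,\qquad\rho=\sigma(x_1)^2.\tag{6.1}$$
By Lemma 2.1, $u=0$ is the unique optimal control for every $\alpha$.

**Theorem 6.1.** *Assume (6.1). For all $\alpha>0$ and all $h_U$,*
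$$\|y-y_h\|\le C\big(h^2+h^4/h_U^2\big).$$

*Proof.* Take $v=u_h$ and put $\xi=Y-I_hy$. By (3.2) and summation by parts, $\xi$, its difference quotients and $\Delta_h\xi$ are $O(h^2)$ in the discrete $L^2$ norm. Since $P+I_h(\rho Y)=(P-I_hp)+I_h(\rho\xi)$, it follows that
$$|a(P+I_h(\rho Y),e)|\le Ch^2\|e\|.$$
Hence (3.4) and (3.5) give $\frac14\|e\|^2\le Ch^2\|e\|-G(\rho)$. On each element,
$$zI_h(\sigma^2z)=(I_h(\sigma z))^2+\tfrac12\sum_{i,j}(\sigma_i-\sigma_j)^2z_iz_j\varphi_i\varphi_j\ge-Ch^2m_\tau^2.$$
By (3.6) and (3.3), $-G(\rho)\le Ch^2(1+h/h_U)^2\|e\|$. This bounds $\|e\|$, and (3.2) completes the proof. □

Thus an algebraic rate, uniform in $\alpha$, holds whenever $h_U\ge h^{2-\varepsilon}$ for a fixed $\varepsilon>0$. The exponent $2$ cannot be increased.

**Theorem 6.2.** *Assume (6.1). There is $c_2>0$ such that, if $h_U\le c_2h^2|\ln h|^{-5}$ and $0<\alpha\le c_2h^9|\ln h|^{-20}$, every global discrete solution satisfies*
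$$J(u)-J_h(u_h)\ge c|\ln h|^{-5},\qquad\|y-y_h\|\ge c|\ln h|^{-5}.$$

*Proof.* Put $\lambda=|\ln h|$. We use the line $x_2=\frac12$, $x_3=t$, where $t$ is a multiple of $h$ in $[c_*/\lambda,2c_*/\lambda]$. The small constant $c_*$ is fixed below.

*First step: the matrix $S$.* Let $\Gamma$ be the Dirichlet Green function of $-h^2\Delta_h$ on the planar grid in $(x_2,x_3)$, with pole $(\frac12,t)$. Its sine expansion gives
$$\Gamma(\tfrac12,t)\le C\sum_{1\le k,l<1/h}\frac1{k^2+l^2}\le C\lambda,\qquad h^2\sum_j\Gamma_j^2\le C\sum_{k,l\ge1}\frac{(lt)^{3/2}}{(k^2+l^2)^2}\le Ct^{3/2}.$$
Put $s_0=1/\Gamma(\frac12,t)$, so that $c/\lambda\le s_0\le4$.

By the sine transform in $x_1$, we have $S=s(T)$. Here $T=\operatorname{tridiag}(-1,2,-1)$, and $s(\mu)$ is the minimum of
$$\sum_{i\sim j}(\psi_i-\psi_j)^2+\mu\sum_j\psi_j^2$$
over planar grid functions equal to $0$ on the boundary and $1$ at the pole. For $\mu=0$ the minimizer is $s_0\Gamma$ and the minimum is $s_0$. For $\mu>0$ the minimizer lies between $0$ and $s_0\Gamma$, by the maximum principle. Using $s_0\Gamma$ as a competitor, we obtain
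$$|S\zeta-s_0\zeta|\le Cs_0t^{3/2}|h^{-2}T\zeta|,\qquad\|e\|^2\le Cs_0^2t^{3/2}\,h|\bar e|^2,\tag{6.2}$$
the second for any $e\in V^h$ that is discrete harmonic off the line.

Now put $g(s)=(\chi(s)+t)\sin\pi s$ and $q(s)=\sigma(s)^2\sin\pi s$. Up to entries of size $O(h^2)$, we have $\bar Y=\bar g\sin\pi t$ and $\bar Q=\bar q\,t\sin\pi t$. Also $0\le gq\le Ct$, because $\chi\sigma=0$. Take $w_i=2$ for odd $i$ and $w_i=-1$ for even $i$. Then (6.2) gives, for small $h$,
$$h\langle S\bar Y,\bar Q\rangle\le Cs_0t^4,\qquad h|S\bar Y||S\bar Q|\le Cs_0^2t^3,$$
$$h\langle S\bar Y,w\rangle\ge cs_0t,\qquad h\langle S\bar Q,w\rangle\ge cs_0t^2,\qquad h\langle Sw,w\rangle\le C,$$
with constants independent of $c_*$.

*Second step: point masses.* Let $\xi_i$ be the zero of the linear interpolant of $w$ between nodes $i$ and $i+1$. Let $z^0$ solve (3.1) with the reaction term replaced by
$$\Lambda h^{-1}\sum_iz^0(\xi_i)\psi(\xi_i),$$
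and put $e^0=Y-z^0$. Then $\langle M\zeta,\zeta\rangle=\frac49\Lambda h^{-2}D(\zeta)$, so Lemma 5.1 applies with $\varepsilon=\frac32\Lambda^{-1/2}$. In particular, $h|\bar e^0|^2\le Ct^2$. From (5.2) and (6.2),
$$\tfrac12\|e^0\|^2-a(P,e^0)\le-s_0^2t^3\big(c-C\Lambda^{-1/2}-Ct/s_0-Ct^{1/2}\big).$$
Fix $\Lambda$ large and $c_*$ small. The right side is then at most $-c\lambda^{-5}$.

*Third step: an admissible control.* Let $0<\delta\le1$ and $h_U\le\delta h^2$. Let $U_i$ be the union of the control elements meeting $B(\xi_i,\delta h^2)$. These sets are disjoint for small $h$. Put
$$v=\Lambda h^{-1}\sum_i\frac{1_{U_i}}{|U_i|}\in K^h,\qquad\text{so that }\|v\|^2\le C\delta^{-3}h^{-9}.$$
Write $(\cdot,\cdot)_v$ and $\|\cdot\|_v$ for the product and norm of $L^2(v\,dx)$. Let $\Pi\psi=\psi(\xi_i)$ on $U_i$. The reaction term of the second step is $(\Pi z^0,\Pi\psi)_v$, and the local inverse inequality gives
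$$\|\psi-\Pi\psi\|_v^2\le Ch^{-1}(\delta h^2)^2h^{-3}\|\nabla\psi\|^2=C\delta^2\|\nabla\psi\|^2\qquad\forall\psi\in V^h.$$

For $\psi=y_h(v)-z^0$, subtraction of the two state equations yields
$$\|\nabla\psi\|^2+\|\psi\|_v^2=(\Pi z^0,\Pi\psi-\psi)_v+(\Pi z^0-z^0,\psi)_v.$$
Since $\|\nabla z^0\|+\|\Pi z^0\|_v\le C$, it follows that $\|\nabla\psi\|\le C\delta$. Therefore
$$J_h(v)-J_h(0)\le-c\lambda^{-5}+C\delta+C\alpha\delta^{-3}h^{-9}.$$
Take $\delta$ to be a small multiple of $\lambda^{-5}$, and then $c_2$ small. This gives $J_h(u_h)\le J_h(0)-c\lambda^{-5}$. Both assertions follow from (3.2) and (3.4). □

We do not claim that the logarithmic exponents in Theorem 6.2 are optimal.
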